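# Monotonic Improvement in Trajectory-based Policy Optimization from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policy optimization algorithms limit their updates by bounding the Kullback-Leibler (KL) divergence between the new and the old policy, on average over the states visited by the old one. Akrour et al. (2018) justified this constraint with a lower bound on the change in return, assuming Gaussian state distributions and linear-Gaussian policies. Their proof, and the shorter one based on total variation, first bound the drift of the state distribution and also rely on Pinsker's inequality. In this article we give a self-contained proof that needs neither. Beyond the usual telescoping of the return, it consists of one application of Jensen's inequality, summed over time, and a second-order expansion of the exponential. The proof covers arbitrary policies and dynamics. It yields an explicit, dimension-free penalty whose dependence on the horizon is optimal up to a constant factor.

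## 1. Introduction

Conservative policy updates (Kakade and Langford, 2002; Schulman et al., 2015) maximize the expected advantage of the new policy over the states visited by the old policy. The true change in return is the same expectation taken over the states visited by the new policy. An improvement guarantee must therefore compare the two. For their algorithm MOTO, Akrour et al. (2018, Sec. 5) showed that a bound $\epsilon$ on the expected KL makes the loss at most of order $\sqrt{\epsilon}$.

The difficulty comes from the direction of the constraint. The chain rule for the KL from the new policy to the old one averages the per-step divergences under the *new* state distributions, whereas the constraint averages them under the *old* ones. Akrour et al. pass from one average to the other by trace and eigenvalue estimates, which is where their Gaussian assumptions are used. The shortest alternative we know follows Achiam (2016). It converts the KL to total variation by Pinsker's inequality and then propagates total variation through the dynamics.

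We avoid both routes by following the exponential $e^{-X}$ of a nonnegative value function $X$ of the new policy along rollouts of the old policy. In one time-step, its expectation decreases by at most the KL at the current state. The divergences thus appear additively and already averaged under the old policy, so the constraint applies as it stands. Sec. 3 contains the whole proof, and Sec. 4 compares it with earlier arguments.

## 2. Notation

We work in an undiscounted Markov Decision Process with horizon $T$, rewards $r_t$, and a fixed initial distribution and transition kernel. The state and action spaces are arbitrary. As in Akrour et al. (2018), $p$ is the new policy and $q$ the old one. Their action densities at time-step $t$ are $p_t(\cdot|s)$ and $q_t(\cdot|s)$, and their state distributions are $p_t$ and $q_t$.

Expectations over rollouts $(s_1,a_1,s_2,\dots)$ are written $\mathbb E_p$ and $\mathbb E_q$. Conditioning on $s_u$ means starting the rollout from that state at time-step $u$, so conditional expectations are defined at every state.

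The return is $J(p)=\mathbb E_p[\sum_{t=1}^T r_t(s_t,a_t)]$, and likewise for $q$. The V-Function of $q$ is $V^q_t$, with $V^q_{T+1}=0$, and its advantage function is

$$A^q_t(s,a)=r_t(s,a)+\mathbb E\big[V^q_{t+1}(s_{t+1})\mid s_t=s,\ a_t=a\big]-V^q_t(s).$$

As usual, the expectations defining these quantities are taken to converge absolutely. We abbreviate

$$g_t(s)=\mathbb E_{a\sim p_t(\cdot|s)}\big[A^q_t(s,a)\big],\qquad \delta_t=\sup_s|g_t(s)|,\qquad k_t(s)=\mathrm{KL}\big(p_t(\cdot|s)\,\|\,q_t(\cdot|s)\big).$$

We take every $\delta_t$ to be finite, since the bound of Akrour et al. is otherwise empty. The constraint on the policy update is

$$\mathbb E_q[k_t(s_t)]\le\epsilon\qquad\text{for } t=1,\dots,T.\tag{1}$$

## 3. Monotonic Improvement under an Expected KL Constraint

We begin with the performance difference identity of Kakade and Langford (2002), and include its standard proof.

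**Lemma 1.** $\displaystyle J(p)-J(q)=\sum_{t=1}^T\mathbb E_p[g_t(s_t)]$.

**Proof.** By the definition of the advantage,

$$g_t(s_t)=\mathbb E_p\big[r_t(s_t,a_t)+V^q_{t+1}(s_{t+1})\mid s_t\big]-V^q_t(s_t).$$

Read backward from $t=T$, this identity shows that each $V^q_t(s_t)$ is integrable under $p$. Take $\mathbb E_p$ and sum over $t$. The rewards give $J(p)$, and the V-Functions telescope to $-\mathbb E[V^q_1(s_1)]=-J(q)$. ∎

It remains to replace $\mathbb E_p$ by $\mathbb E_q$ in Lemma 1. The next lemma bounds the cost of doing so directly from the constraint.

**Lemma 2.** *If (1) holds, then for every $t\le T$ and every bounded measurable function $f\ge0$,*

$$\mathbb E_q[f(s_t)]-\mathbb E_p[f(s_t)]\le\tfrac12\,\mathbb E_q[f(s_t)^2]+(t-1)\epsilon.$$

**Proof.** For $u\le t$ let $X_u=\mathbb E_p[f(s_t)\mid s_u]$, a nonnegative function of $s_u$. For $u<t$ we have $\mathbb E_p[X_{u+1}\mid s_u]=X_u$. Hence, at every state where $k_u$ is finite,

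$$
\begin{aligned}
\mathbb E_q\big[e^{-X_{u+1}}\mid s_u\big]
&\ge\mathbb E_p\Big[\exp\Big(-X_{u+1}-\log\frac{p_u(a_u|s_u)}{q_u(a_u|s_u)}\Big)\Bigm| s_u\Big]\\
&\ge e^{-X_u-k_u(s_u)}\\
&\ge e^{-X_u}-k_u(s_u).
\end{aligned}\tag{2}
$$

The first line reweights the action $a_u$, discarding only the actions where $p_u(\cdot|s_u)$ vanishes. The second is Jensen's inequality. The third holds because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$.

By (1), $k_u(s_u)$ is finite almost surely under $q$ and has mean at most $\epsilon$. Taking $\mathbb E_q$ in (2) and summing over $u<t$ gives the middle inequality in

$$1-\mathbb E_q[X_1]\le\mathbb E_q\big[e^{-X_1}\big]\le\mathbb E_q\big[e^{-X_t}\big]+(t-1)\epsilon\le1-\mathbb E_q[X_t]+\tfrac12\mathbb E_q[X_t^2]+(t-1)\epsilon.\tag{3}$$

The outer two use $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$. Finally $X_t=f(s_t)$, and $\mathbb E_q[X_1]=\mathbb E_p[f(s_t)]$ because $s_1$ has the same law under both policies. ∎

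Applying Lemma 2 to a shifted multiple of the expected advantage gives the theorem.

**Theorem 3.** *For any two policies $p$ and $q$ satisfying (1),*

$$J(p)-J(q)\ \ge\ \sum_{t=1}^T\mathbb E_{s\sim q_t,\,a\sim p_t(\cdot|s)}\big[A^q_t(s,a)\big]-\sum_{t=1}^T\delta_t\sqrt{8(t-1)\epsilon}.$$

**Proof.** For $\lambda>0$, the function $f=\lambda(g_t+\delta_t)$ takes values in $[0,2\lambda\delta_t]$. Lemma 2, divided by $\lambda$, gives

$$\mathbb E_q[g_t(s_t)]-\mathbb E_p[g_t(s_t)]\le2\lambda\delta_t^2+\frac{(t-1)\epsilon}{\lambda}.$$

The infimum of the right-hand side over $\lambda$ is $\delta_t\sqrt{8(t-1)\epsilon}$. Sum over $t$ and use Lemma 1. ∎

The theorem of Akrour et al. (2018) is the special case of Gaussian state distributions and linear-Gaussian policies, with $\mathcal O(\sqrt\epsilon)$ written in place of $\sqrt{8(t-1)\epsilon}$. The constraint, the direction of the KL and the coefficients $\delta_t$ are the same as theirs.

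Nothing is lost in the implicit constants either. Unrolling their recursion gives a factor of at least $\sqrt{4(d_s+1)(t-1)\epsilon}$, where $d_s\ge1$ is the state dimension, and this is never smaller than ours. Appendix A shows that the order $\sqrt{(t-1)\epsilon}$ cannot be improved, even in their setting.

## 4. Related Work

Bounds of this kind go back to Kakade and Langford (2002) for mixture updates and to Schulman et al. (2015) for a divergence bounded at every state. Akrour et al. (2018) handle constraint (1) by first showing that $\mathrm{KL}(p_t\|q_t)=\mathcal O(\epsilon)$, through the log-sum inequality and an appendix of Gaussian matrix estimates. They then apply Pinsker's inequality. Our argument neither uses nor recovers that intermediate statement.

The closest earlier proof is that of Achiam (2016) and Achiam et al. (2017), who obtained a bound in terms of average total variation for discounted problems. Undiscounted finite-horizon bounds of this type appear in Xie et al. (2026) and, for a bounded terminal reward, in Qi et al. (2026). This line of work already shows that Gaussian assumptions are unnecessary. Transposed to our setting, it combines Lemma 1 with four estimates:

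$$
\begin{aligned}
\mathbb E_q[g_t(s_t)]-\mathbb E_p[g_t(s_t)]&\le\delta_t\|p_t-q_t\|_1&&\text{(Hölder)},\\
\|p_{u+1}-q_{u+1}\|_1&\le\|p_u-q_u\|_1+\mathbb E_{s\sim q_u}\|p_u(\cdot|s)-q_u(\cdot|s)\|_1&&\text{(contraction, triangle inequality)},\\
\|p_u(\cdot|s)-q_u(\cdot|s)\|_1&\le\sqrt{2k_u(s)}&&\text{(Pinsker)},\\
\mathbb E_{s\sim q_u}\sqrt{2k_u(s)}&\le\sqrt{2\epsilon}&&\text{(Jensen)}.
\end{aligned}
$$

Eqs. (2) and (3), with the choice of $\lambda$, replace these four estimates together with the proof of Pinsker's inequality. Indeed, for a single transition our argument is itself a proof of Pinsker's inequality up to a factor of two, and the extension to any horizon costs only a summation. The total variation route also gives the factor $(t-1)\sqrt{2\epsilon}$, which grows linearly in time. It is smaller than ours for $2\le t\le4$, by a factor of at most two, and larger for every $t>5$.

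Square-root growth in the horizon is known by other means. Li et al. (2025) derive it from the chain rule and Pinsker's inequality for the opposite divergence $\mathrm{KL}(q\|p)$, where the difficulty described in Sec. 1 does not arise. Beiglböck and Zona (2025, Theorem 3.4) bound a causal total variation distance by $2\sqrt{2\,\mathrm{KL}}$ through a related stepwise entropy calculation, with the same constant as ours. The divergence in that bound is between trajectory laws, which in our direction is $\sum_u\mathbb E_p[k_u(s_u)]$ and is not controlled by (1) alone. Under (1), the square-root rate can be deduced from the approximate subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2024), but that inequality then carries the multi-step part of the proof.

The individual tools in Lemma 2 are classical. The first two lines of (2) are the easy half of the variational formula of Donsker and Varadhan (1975). Turning that formula into a bound on a difference of means, by optimizing a scale parameter, is the standard transportation argument (Boucheron et al., 2013). The expansion of $e^{-x}$ for nonnegative variables is used as in Maurer (2003). Our contribution is the order in which they are combined: the KL is taken out of the exponent at every time-step, and the exponential is expanded only after summing over time. We have not seen this argument in the policy improvement literature.

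## 5. Conclusion

We proved the monotonic improvement bound of Akrour et al. (2018) from the definitions, using Jensen's inequality and elementary bounds on the exponential. No distance between state distributions is needed, because the expected KL under the old policy is exactly the error that accumulates in (2). The resulting bound holds for all policies and step-sizes, and does not depend on the dimension of the problem.

## Appendix A. Tightness of the Penalty

This example is not used in the proof. Let $T\ge2$, let states and actions be scalar, and set $s_{t+1}=s_t+a_t+\xi_t$, where $s_1$ and the $\xi_t$ are independent standard Gaussians. Take $q_t(\cdot|s)=\mathcal N(0,1)$ and $p_t(\cdot|s)=\mathcal N(m,1)$ with $m=\sqrt{2\epsilon}$. Then $k_t\equiv\epsilon$ and all state distributions are Gaussian. Let the only nonzero reward be $r_T(s,a)=-a\,\mathrm{sign}(s)$.

Here $V^q_t\equiv0$, so $\delta_t=0$ for $t<T$, while $g_T(s)=-m\,\mathrm{sign}(s)$ and $\delta_T=m$. The state $s_T$ has variance $2T-1$, with mean $0$ under $q$ and mean $(T-1)m$ under $p$. The advantage term in Theorem 3 therefore vanishes. Writing $\Phi$ for the standard Gaussian distribution function, as $\epsilon\to0$,

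$$\frac{J(q)-J(p)}{\delta_T}=2\Phi\Big(\frac{(T-1)m}{\sqrt{2T-1}}\Big)-1\ \sim\ \frac{2(T-1)\sqrt\epsilon}{\sqrt{\pi(2T-1)}}\ \ge\ \frac{\sqrt{8(T-1)\epsilon}}{\sqrt{6\pi}},$$

where the last step uses $2T-1\le3(T-1)$. For every horizon, the penalty in Theorem 3 is thus within a factor $\sqrt{6\pi}<5$ of the best possible as $\epsilon\to0$.
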